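# Anti-Concentrated Confidence Bonuses without Re-Randomization: A $\sqrt d$ Threshold for Lazy Exploration with Fixed Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Anti-concentrated confidence bounds (ACB) replace the elliptical bonus of LinUCB by the largest prediction among $M$ regressors fitted to random targets. Logarithmically many regressors suffice if old targets are redrawn, but the scalable form of the method draws each target only once. We determine the ensemble size that this form needs when it switches actions lazily, in $d$-dimensional linear bandits with $\mathrm{poly}(d)$ fixed actions. The answer is $\tilde\Theta(\sqrt d)$. With $\tilde O(\sqrt d)$ regressors, the regret is $\tilde O(d\sqrt T)$. With fewer, there is a fixed instance on which the learner erases the bonus of the optimal action and abandons it. The same failure occurs when the action is reselected in every round, provided the bonus is tuned for low noise or the action sets may change obliviously. Replacing the maximum by a root mean square moves the threshold, for ensembles above polylogarithmic size, to $\tilde\Theta(d)$. The upper bound rests on an anti-concentration theorem for Gaussian vectors that have been examined by many adaptive comparisons.

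## 1 Introduction

Optimistic exploration requires a measure of uncertainty. For linear rewards the standard measure is the elliptical width of an action, which involves a $d\times d$ covariance matrix. Large-scale methods instead read uncertainty from a few auxiliary predictors trained on random targets (Burda et al., 2019; Ash et al., 2022).

The ACB method of Ash et al. (2022) connects these approaches. On a fixed data set, a least-squares fit to Gaussian noise makes Gaussian predictions whose standard deviation is exactly the elliptical width. A maximum over a few such fits is therefore a valid bonus. Their regret bounds for linear bandits rely on redrawing all past targets whenever the bonus is recomputed. Their practical algorithm keeps its targets, and they analyze that choice only for multi-armed bandits. They conjecture that its guarantees extend to linear bandits with ensembles of reasonable size.

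The obstacle is feedback. The ensemble selects the actions, and those actions become its training data. We ask how large the ensemble must be to withstand its own decisions.

### 1.1 Our contributions

We study the lazy algorithm of Ash et al. with its re-randomization removed. We also study their incremental algorithm, which reselects the action in every round.

First, we show that **$\tilde O(\sqrt d)$ regressors suffice** for the lazy algorithm to obtain $\tilde O(d\sqrt T)$ regret with $\mathrm{poly}(d)$ fixed actions (Theorem 2). The proof shows that $M$ Gaussian vectors remain anti-concentrated after nearly $M^2$ bits have been learned about them by comparisons (Theorem 3). A union bound handles only about $M$ bits.

Second, we show that **$\tilde\Omega(\sqrt d)$ regressors are necessary** for this algorithm, even with $\tilde O(d)$ fixed actions and noiseless rewards (Theorem 4). The bound also covers the every-round algorithm when it is tuned for low noise. For other noise levels, we prove it for that algorithm with action sets that follow a predetermined schedule (Proposition 5). Thus the conjecture is false for polylogarithmic ensembles.

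Third, we show that **the maximum is quadratically more economical than the mean**. If the lazy algorithm uses the root mean square of the predictions, then $\tilde O(d)$ regressors suffice, while every size from polylogarithmic up to $d/\mathrm{polylog}$ fails (Theorem 6).

### 1.2 Related work

**Ensembles in linear bandits.** Ensemble sampling (Lu and Van Roy, 2017) also keeps its perturbations, but follows one randomly selected member. Janz et al. (2024) prove $\tilde O(d^{5/2}\sqrt T)$ regret with $O(d\log T)$ members. Janz et al. (2026) improve the regret to $\tilde O(d^{3/2}\sqrt T)$, and both papers note this rate for a maximum over an ensemble of the same size. Lee and Oh (2024) obtain it with $O(A\log T)$ members for $A$ actions. Hwang and Oh (2026) use $O(d\log d+d\log\log T)$ members with occasional refreshes. For ensemble sampling on the unit ball, $d/2$ members are insufficient (Janz et al., 2026). None of these results allows $o(d)$ members for general sets of $\mathrm{poly}(d)$ actions, or rules out logarithmically many for ACB.

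**Adaptive reuse of randomness.** Square-root savings are familiar in adaptive data analysis and robust sketching, where they come from added noise or subsampling (Dwork et al., 2015; Hassidim et al., 2020; Blanc, 2023). ACB uses an exact maximum and has neither protection. Our lower bounds resemble attacks on linear sketches (Hardt and Woodruff, 2013), especially the sign-selection attack of Ben-Eliezer et al. (2020). Here the attack is carried out by the learner's own action rule. Dagan et al. (2019) prove a related quadratic bound for finding approximate null vectors in a stream.

**Techniques.** We borrow Gaussian smoothing of a direction from PAC-Bayesian covariance estimation (Audibert and Catoni, 2011; Oliveira, 2016). Our product supermartingale is in the style of direct product theorems (Drucker, 2012). We also use the independence of recursive residuals (Brown et al., 1975).

## 2 Preliminaries

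Write $|\cdot|$ for the Euclidean norm and $|x|_S=\sqrt{x^\top Sx}$. The action set $\mathcal X$ consists of $A$ vectors in the unit ball of $\mathbb R^d$. In round $t$, the learner plays $x_t\in\mathcal X$ and receives $r_t=\langle x_t,\theta^*\rangle+\eta_t$. Here $|\theta^*|\le1$, and the $\eta_t$ are independent, centered and $\sigma$-subgaussian, with $0<\sigma\le1$. The regret is
$$R(T)=\sum_{t=1}^T\max_{x\in\mathcal X}\langle x-x_t,\theta^*\rangle .$$

Let $\Sigma_t=\lambda I+\sum_{s<t}x_sx_s^\top$ and $\hat\theta_t=\Sigma_t^{-1}\sum_{s<t}x_sr_s$. We use the standard confidence bound.

**Theorem 1** (Abbasi-Yadkori et al., 2011, Theorem 2). *With probability at least $1-\delta$, for all $t\le T$,*
$$|\hat\theta_t-\theta^*|_{\Sigma_t}\le\beta_0:=\sqrt\lambda+\sigma\sqrt{2\log(1/\delta)+d\log(1+T/(d\lambda))}.$$

Member $j\in[M]$ of the ensemble owns a standard Gaussian vector $Y^{(j)}=(y_0^{(j)},y^{(j)}_1,\dots,y^{(j)}_T)\in\mathbb R^{d+T}$, whose first block $y_0^{(j)}\in\mathbb R^d$ is a warm start. These vectors are independent of each other and of the reward noise. The member's regressor and the bonus are
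$$w_t^{(j)}=\Sigma_t^{-1}\Big(\sqrt\lambda\,y_0^{(j)}+\sum_{s=1}^{t-1}x_sy_s^{(j)}\Big),\qquad \mathrm{bonus}_t(x)=\beta\,\big\|(\langle x,w_t^{(j)}\rangle)_{j\in[M]}\big\| .$$
For ACB, $\|z\|=\max_j|z_j|$. We also consider the root mean square (RMS), $\|z\|=|z|/\sqrt M$. The *index* of $x$ is $\langle x,\hat\theta_t\rangle+\mathrm{bonus}_t(x)$.

The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants. Tildes hide logarithmic factors.

## 3 Anti-concentrated confidence bounds without re-randomization

> **Algorithm 1: ACB with targets drawn once**
>
> **Parameters:** ensemble size $M$; $\beta,\lambda>0$; laziness $\gamma\ge0$.
>
> Repeat the following *epoch*, stopping after round $T$.
>
> 1. At the current round $t$, compute $\hat\theta_t$ and $w_t^{(1)},\dots,w_t^{(M)}$.
> 2. Choose an action $x$ of largest index, breaking ties by a fixed order.
> 3. Play $x$ for $\max\{1,\lceil\gamma\beta^2/\mathrm{bonus}_t(x)^2\rceil\}$ rounds.

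For $\gamma=0$, every epoch lasts one round, and this is the incremental algorithm of Ash et al. For $\gamma>0$, it is their lazy algorithm without resampling, and a zero bonus means that the action is kept until round $T$.

**Theorem 2** (Regret bound with $\tilde O(\sqrt d)$ regressors). *Let $\delta\in(0,1/3)$ and $L=\log(dAMT/(\sigma\delta))$. Run Algorithm 1 with the maximum on a fixed action set, with*
$$\lambda=\sigma^2,\qquad \beta\ge C\sigma\sqrt{dL},\qquad\gamma\ge CL,\qquad M\ge C\sqrt d\,L^3 .$$
*With probability at least $1-\delta$,*
$$R(T)\le C\big(\beta\sqrt{\gamma dLT}+dL\big).$$

We call $\beta=C\sigma\sqrt{dL}$, $\gamma=CL^2$ the *standard tuning*. For $A=\mathrm{poly}(d)$, it gives regret $\tilde O(\sigma d\sqrt T+d)$.

The proof shows that the lazy run can be reconstructed by a decision tree with $\exp(\tilde O(d))$ leaves, and then applies the following result.

**Theorem 3** (Adaptive anti-concentration). *Let $Y^{(1)},\dots,Y^{(M)}$ be independent standard Gaussian vectors in $\mathbb R^n$. Let $L\ge1$ and $B\ge L^3$. Consider a decision tree of depth at most $e^L$ with at most $e^B$ leaves. Each internal node tests whether one vector $Y^{(j)}$ lies in a halfspace, and each leaf lists at most $e^L$ unit vectors. If $M\ge C\sqrt{BL^3}$, then with probability at least $1-4e^{-L}$, every $u$ listed at the leaf reached satisfies*
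$$\max_j|\langle u,Y^{(j)}\rangle|>1/20 .$$

The square root has a short explanation, up to logarithms. A typical member reveals only $b=B/M$ bits. Its conditional moments then look alike in the directions $u$ and $u+\xi$, where $\xi\sim\mathcal N(0,I/b)$. Covering all directions at this resolution costs a factor $e^{b}$, while each fixed direction fails with probability about $e^{-M}$. So it is enough that $B/M\ll M$. The proofs are in Appendices A and B.

## 4 Smaller ensembles collapse

Throughout this section, assume that $\lambda\le1$ and $Q:=\beta/\sqrt\lambda\ge100$, as in every tuning allowed by Theorem 2. Set
$$\ell=\log(dTQ),\qquad N_0=1+\beta^2(\gamma+C\ell),\qquad\varrho_0=\frac{c\lambda}{\beta\sqrt{\ell N_0}} .$$
The instances below depend on the parameters of the algorithm, but not on its random targets. Their rewards are noiseless, so they are admissible for every $\sigma$.

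**Theorem 4** (Failure below $\sqrt d$). *Suppose that $M\le c\sqrt d/\ell^{3/2}$, and that either $\gamma\ge C\ell^2$ or $\beta\le c/\sqrt\ell$. There is an instance with $O(d\ell)$ fixed actions on which, with probability at least $0.9$, Algorithm 1 with the maximum plays the optimal action at most $N_0$ times and*
$$R(T)\ge\varrho_0(T-N_0).$$

The first alternative covers the standard tuning at every noise level. At $\sigma=1$, the regret is $\tilde\Omega(T/d)$ for $T\ge2N_0=\tilde O(d)$. Inflating $\beta$ by a polynomial factor only changes the slope by a polynomial factor. The second alternative covers $\gamma=0$ with the usual $\beta=\tilde\Theta(\sigma\sqrt d)$, once $\sigma\le d^{-1/2}/\mathrm{polylog}$. Changing action sets remove this restriction on the noise.

**Proposition 5** (Every-round updates at any noise level). *Let $\gamma=0$ and $\log d\le M\le c\sqrt d/\ell^{3/2}$. There are a parameter $\theta^*$ and a deterministic sequence of action sets, each of size $O(\ell)$, for which Algorithm 1 with the maximum has $R(T)\ge(T-d)/6$ with probability at least $0.9$.*

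To see the mechanism, consider two actions $e_i\pm ue_*$, where $e_i$ is unexplored and $u$ is small. The larger bonus goes to the action on which the leading member's predictions for $e_i$ and $\pm e_*$ agree in sign. Training on that action pushes this member's prediction for $e_*$ toward zero by order $u$. It supplies only order $u^2$ information about $e_*$. One step corrects one member and randomly disturbs the others, so about $M^2$ unexplored directions are enough to shrink the whole bonus. With the RMS, the selected sign corrects all members together, and about $M$ directions are enough.

**Theorem 6** (The root mean square). *Consider Algorithm 1 with the RMS bonus.*

*(a) Theorem 2 holds with its condition on $M$ replaced by $M\ge CdL^2$.*

*(b) Theorem 4 holds with its condition on $M$ replaced by $C\ell^3\le M\le cd/\ell^3$, and with $\varrho_0$ replaced by $\varrho_0/d$.*

The lower bounds are proved in Appendix C.

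## 5 Conclusion

For lazy ACB with polynomially many fixed actions, keeping the random targets raises the required ensemble size from logarithmic to $\tilde\Theta(\sqrt d)$. The maximum is essential to this exponent, since the RMS needs nearly $d$ members.

Two questions about the every-round algorithm remain open. We have no upper bound for it with $o(d)$ members. For fixed actions, our lower bound covers it only when $\beta$ is small. All our results concern exact least squares, and we have not analyzed regressors trained by stochastic gradients.

## A Proof of adaptive anti-concentration

A *cell* is a convex set $R\subseteq\mathbb R^n$ with standard Gaussian measure $\Phi(R)>0$. Write $\mathbb P_R$ and $\mathbb E_R$ for conditioning a standard Gaussian $Y$ on $R$. Denote its conditional mean by $m(R)$ and its conditional covariance by $I-D(R)$. A *split* divides a cell into two cells by a hyperplane. A *history* is a sequence of splits starting from $\mathbb R^n$, together with the part retained after each.

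### A.1 Useful lemmas

**Lemma 7.** *For every cell $R$:*

*(a) $0\preceq D(R)\preceq I$ and $\frac12|m(R)|^2+\frac14\|D(R)\|_F^2\le\log(1/\Phi(R))$.*

*(b) If $R'\subseteq R$ and $\Phi(R')\ge p\,\Phi(R)$, then $|m(R')-m(R)|^2\le2\log(1/p)$.*

*(c) If $|u|=1$ and $\mathbb P_R(|\langle u,Y\rangle|\le1/20)\ge1/2$, then $\mathbb E_R\langle u,Y\rangle^2\le1/6$.*

*Proof.* (a) A Gaussian with identity covariance and any mean, conditioned on a convex set, has covariance at most $I$ (Brascamp and Lieb, 1976). The relative entropy of $\mathbb P_R$ with respect to $\Phi$ is $\log(1/\Phi(R))$. It is at least that of the Gaussian with the same mean and covariance, namely $\frac12|m|^2+\frac12\sum_i(-d_i-\log(1-d_i))$, where the $d_i$ are the eigenvalues of $D$. Now use $-x-\log(1-x)\ge x^2/2$.

(b) Exponential tilts of $\mathbb P_R$ also have covariance at most $I$, so $\log\mathbb E_Re^{\langle v,Y-m(R)\rangle}\le|v|^2/2$. Jensen's inequality on $R'$ gives $\langle v,m(R')-m(R)\rangle\le|v|^2/2+\log(1/p)$. Take $v=m(R')-m(R)$.

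(c) The variable $\langle u,Y\rangle$ is log-concave, so its density is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). The standard deviation is therefore at most $1/5$. By Chebyshev's inequality, the mean has absolute value at most $1/20+\sqrt2/5$. ∎

Fix $s>0$, and put $K=40\sqrt L$ and $\eta=1/(70K^2)$. For $v\in\mathbb R^n$, define
$$a_v(R)=\langle v,m(R)\rangle,\qquad\Delta_v(R)=v^\top D(R)v-s^2\operatorname{tr}D(R)+s^2|m(R)|^2,\qquad q_v=a_v^2-\Delta_v .$$
Then $q_v(R)=\mathbb E_R[\langle v,Y\rangle^2-s^2|Y|^2]-(|v|^2-s^2n)$. Hence $a_v$ and $q_v$ are martingales started at zero under any adaptive sequence of splits.

Call a split of $R$ *$v$-tame* if both parts $R'$ satisfy $|\Delta_v(R')|\le2$ and $|a_v(R')-a_v(R)|\le K$. Call a history *$v$-blind* if all its splits are $v$-tame and its last cell has $q_v\le-1/2$.

**Lemma 8** (One member). *For every $v$, every finite adaptive splitting strategy produces a $v$-blind history with probability at most $1-\eta$.*

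*Proof.* Stopping before the first split that is not tame does not decrease this probability, so assume all splits are tame. For stopping times $\tau\le\tau'$,
$$\mathbb E[(a_{\tau'}-a_\tau)^2\mid\mathcal F_\tau]=\mathbb E[\Delta_{\tau'}-\Delta_\tau\mid\mathcal F_\tau]\le4 .$$
Thus $|a|$ reaches $K$ with probability at most $4/K^2$, and at that moment $|a|\le2K$. Applying the bound again, $|a|$ reaches $3K$ with probability at most $16/K^4$.

Stop if it does. Then $|a|\le4K$ and $q\le17K^2$ throughout. Let $1-r$ be the probability that the history is blind and $|a|$ never reaches $3K$. Optional stopping gives $0\le-(1-r)/2+17K^2r$, so $r\ge1/(35K^2)$. The history therefore fails to be blind with probability at least $1/(35K^2)-16/K^4\ge\eta$. ∎

**Lemma 9** (All members). *Consider a finite tree in which each node splits the cell of one member. For every fixed $v$, the probability that all but at most $\eta M/4$ members finish with $v$-blind histories is at most $e^{-\eta M/4}$.*

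*Proof.* For a history, let $\varphi$ be the supremum, over finite continuation strategies, of the conditional probability of finishing $v$-blind. Then $\varphi$ is a supermartingale under splits, equals $1$ on blind histories, and starts at no more than $1-\eta$.

Given a node of the tree, the members are independent and each is conditioned on its own cell. Only one cell is split at a time, so $\prod_j(1+\varphi_j)/2$ is a supermartingale. Markov's inequality bounds the probability in question by $2^{\eta M/4}(1-\eta/2)^M\le e^{-\eta M/4}$. ∎

### A.2 Proof of Theorem 3

**Balancing the tree.** Work down from the root. If a test has an outcome of conditional probability less than $e^{-2L}$, skip the test and enter the other subtree, without conditioning. The new tree reaches the same leaf as the old one except with probability $e^Le^{-2L}=e^{-L}$. We work with the new tree, in which both outcomes of every split have conditional probability at least $e^{-2L}$.

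**Weak leaves.** Call a leaf *weak* if it has probability at least $e^{-2B}$ and some unit vector $u$ satisfies
$$\mathbb P\big(\max_j|\langle u,Y^{(j)}\rangle|\le1/20\ \big|\ \text{leaf}\big)\ge2^{-\eta M/16}.\tag{1}$$
Leaves that are not weak contribute at most $e^{-B}+e^L2^{-\eta M/16}\le2e^{-L}$ to the failure probability. It remains to bound the probability of reaching a weak leaf.

Fix a weak leaf, its vector $u$, and its cells $R_1,\dots,R_M$. By (1) and conditional independence, the hypothesis of Lemma 7(c) fails for at most $\eta M/16$ members. Since $\prod_j\Phi(R_j)\ge e^{-2B}$, at most $\eta M/16$ members have $\log(1/\Phi(R_j))>32B/(\eta M)$. Call the remaining members *typical*.

For a typical member, both parts of every split in its history satisfy
$$\log(1/\Phi(R))\le b:=32B/(\eta M)+2L .$$
There are at most $2e^L$ such parts. On each, Lemma 7(a) gives $|m|^2\le2b$ and $\|D\|_F^2\le4b$.

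**Smoothing the direction.** Set $s^2=1/(CbL)$ and $v=u+\xi$, with $\xi\sim\mathcal N(0,s^2I)$. Then
$$a_v-a_u=\langle\xi,m\rangle,\qquad\Delta_v-u^\top Du=2\langle\xi,Du\rangle+(\xi^\top D\xi-s^2\operatorname{tr}D)+s^2|m|^2 .$$
The variables $\langle\xi,m\rangle$ and $\langle\xi,Du\rangle$ are Gaussian, with variances at most $2s^2b$ and $s^2$. By Laurent and Massart (2000, Lemma 1), the centered quadratic term is at most $2s^2(\|D\|_F\sqrt x+x)$ in absolute value with probability at least $1-2e^{-x}$.

Take $x$ to be a large multiple of $L$, and then take the constant in $s^2$ large. For each typical member, a union bound shows that with probability at least $1-\eta/16$,
$$|a_v-a_u|\le0.1\quad\text{and}\quad|\Delta_v-u^\top Du|\le0.1$$
on all of its parts. In that case $|\Delta_v|\le1.1$, and by Lemma 7(b) the jumps of $a_v$ are at most $2\sqrt L+0.2\le K$. So all its splits are tame. On its last cell, Lemma 7(c) gives $a_u^2-u^\top Du\le-5/6$ and $a_u^2\le1/6$, whence $q_v\le-1/2$. The history is $v$-blind.

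Let $G$ be the set of $v$ for which all but at most $\eta M/4$ histories at this leaf are $v$-blind. By Markov's inequality, with probability at least $1/2$ no more than $\eta M/8$ typical members fail to be blind. Thus $\mathcal N(u,s^2I)(G)\ge1/2$.

**Changing measure.** The likelihood ratio of $\mathcal N(u,s^2I)$ to $\mathcal N(0,s^2I)$ has second moment $e^{1/s^2}$. By Cauchy–Schwarz, $\mathcal N(0,s^2I)(G)\ge\frac14e^{-1/s^2}$ at every weak leaf. Integrating Lemma 9 over $v\sim\mathcal N(0,s^2I)$ gives
$$\mathbb P(\text{weak leaf})\le4\exp(1/s^2-\eta M/4).$$
Finally, $1/s^2=O(BL^2/M+L^2)$. This is at most $\eta M/8$ when $M\ge C\sqrt{BL^3}\ge CL^3$. The last display is then at most $e^{-L}$. ∎

## B Proofs of the regret upper bounds

Condition on the reward noise. A *schedule* is a deterministic sequence $(x_k,n_k)_{k\le K}$ of actions and epoch lengths with $\sum_k n_k\le T$. A subscript $k$ now refers to the start of epoch $k$. For a fixed schedule, $\Sigma_k$ and $\hat\theta_k$ are deterministic, and $w_k^{(j)}\sim\mathcal N(0,\Sigma_k^{-1})$ is linear in $Y^{(j)}$. Hence
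$$\langle x,w_k^{(j)}\rangle=|x|_{\Sigma_k^{-1}}\langle u_{k,x},Y^{(j)}\rangle\tag{2}$$
for a unit vector $u_{k,x}$ determined by the earlier epochs.

Call an epoch of the actual run *complete* if another epoch follows it. We will exclude a constant number of events of probability at most $\delta$, and then rescale $\delta$. The first exclusion ensures that $|Y^{(j)}|\le U:=\sqrt{C(d+T)L}$ for all $j$.

### B.1 Useful lemmas

For a fixed schedule, put $\rho_k=|x_k|_{\Sigma_k^{-1}}$, $\alpha_k=n_k\rho_k^2$ and $h_k^j=\langle x_k,w_k^{(j)}\rangle$. Let $\chi_k^j$ be the sum of member $j$'s targets in epoch $k$, divided by $\sqrt{n_k}$. Define
$$\nu_k^j=\frac{\chi_k^j-\sqrt{n_k}\,h_k^j}{\sqrt{1+\alpha_k}} .$$

**Lemma 10** (Recursive residuals). *For a fixed schedule, $\nu_k^j$ is standard Gaussian and independent of $w_{k+1}^{(j)}$ together with all later targets. In particular, the $\nu_k^j$ are independent. Moreover,*
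$$w_k^{(j)}=w_{k+1}^{(j)}-\sqrt{n_k(1+\alpha_k)}\,\Sigma_{k+1}^{-1}x_k\,\nu_k^j,\qquad h_k^j=\langle x_k,w_{k+1}^{(j)}\rangle-\rho_k\sqrt{\tfrac{\alpha_k}{1+\alpha_k}}\,\nu_k^j .$$

*Proof.* Drop $j$. We have $\Sigma_{k+1}w_{k+1}=\Sigma_kw_k+\sqrt{n_k}\,x_k\chi_k$. Its covariance with $\chi_k-\sqrt{n_k}h_k$ is $\sqrt{n_k}x_k-\sqrt{n_k}x_k=0$, which gives independence. The identities follow by rearranging and using $|x_k|^2_{\Sigma_{k+1}^{-1}}=\rho_k^2/(1+\alpha_k)$. ∎

**Lemma 11** (Few epochs). *With probability at least $1-\delta$, there are at most $N:=\lceil CdL\rceil$ complete epochs.*

*Proof.* For a fixed schedule and fixed members $j_1,\dots,j_K$, both $\sum_k(\chi_k^{j_k})^2$ and $\sum_k(\nu_k^{j_k})^2$ are chi-squared with $K$ degrees of freedom. There are at most $(AMT)^K$ choices. So with probability $1-\delta$, all these sums are at most $C_1KL$, for all $K$.

Apply this to the $K$ complete epochs, with $j_k$ attaining the bonus of $x_k$. If $\alpha_k\le1$, then
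$$\gamma\le n_k(h_k^{j_k})^2\le2(\chi_k^{j_k})^2+4(\nu_k^{j_k})^2 .$$
This can hold for at most $6C_1KL/\gamma\le K/2$ epochs. Each other epoch at least doubles the determinant, since $\det\Sigma_{k+1}=(1+\alpha_k)\det\Sigma_k$. Therefore $K/2\le d\log_2(1+T/(d\lambda))$. ∎

The *score* of member $j$ is $\max_{x,\pm}\big(\langle x,\hat\theta_k\rangle\pm\beta\langle x,w_k^{(j)}\rangle\big)$. Let $\Gamma_k$ be the difference between the two largest scores. Put $\rho_0=1/(2U^2T)$ and $p_k=\max\{0,\lfloor\log_2(\beta\rho_0/\Gamma_k)\rfloor\}$.

**Lemma 12** (Few near-ties). *Outside a further event of probability $\delta$, the complete epochs satisfy $\sum_kp_k\le CNL$.*

*Proof.* A complete epoch has $(h_k^{j_k})^2\ge\gamma/T\ge1/T$. By (2), $\rho_k\ge1/(U\sqrt T)$, so $\rho_k\sqrt{\alpha_k/(1+\alpha_k)}\ge\rho_0$.

Fix a schedule with this property. In each epoch, also fix the members, actions and signs attaining the two largest scores. Each $\Gamma_k$ is then an affine function of the targets.

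Condition on all $w_{k+1}^{(j)}$, all later targets, and $\nu_k^j$ for $j\ne j_k$. This determines all later gaps. By Lemma 10, $\Gamma_k$ remains Gaussian with standard deviation at least $\beta\rho_0$. Consequently, for integers $p_k'\ge0$,
$$\mathbb P\big(|\Gamma_k|\le\beta\rho_02^{-p'_k}\text{ whenever }p'_k\ge1\big)\le2^{-\sum_kp'_k}.$$
If $\sum_kp_k\ge P$, some $p'\le p$ has sum exactly $P$. The union bound gives probability at most $\sum_{K\le N}(4A^2M^2T)^K(P+1)^K2^{-P}$, which is at most $\delta$ for $P=\lceil CNL\rceil$. ∎

### B.2 Regret bounds

**Proof of Theorem 2.** We simulate each epoch by halfspace tests on single members, in three steps.

1. *Find the member with the largest score.* All scores lie in an interval of length $\beta U/\sqrt\lambda$ with left endpoint $\max_x\langle x,\hat\theta_k\rangle$. A *scan* compares the scores with the midpoint. It tests each member's $2A$ affine functions in order until one exceeds the midpoint, and it stops once two members have done so. If exactly one member does, it is the winner. Otherwise, scan the half-interval that contains the two largest scores. A scan has at most $(2AM+1)^2$ outcomes, and $p_k+CL$ scans suffice.

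2. *Find the action.* Go through the winner's $2A$ affine functions in an independent random order. Compare each with the best so far, using the algorithm's tie-breaking rule. The number $r$ of records in a random order satisfies $\mathbb E2^r=2A+1$. So, with probability $1-\delta$, there are at most $CL$ records in every complete epoch. This leaves at most $(2A+1)^{CL}$ outcomes.

3. *Find the length.* Compare the winner's signed prediction with $\sqrt{\gamma/n}$ for $n=1,\dots,T$, until it reaches one of these thresholds. There are at most $T+1$ outcomes.

Halt the simulation at the horizon, after $N$ epochs, after $CNL$ scans in total, or when the limit on records is exceeded. Given the reward noise and the random orders, this is a tree with depth $e^{O(L)}$ and $e^{O(NL^2)}=e^{O(dL^3)}$ leaves. At each leaf, list the at most $A(N+1)$ vectors $u_{k,x}$ determined along its path. By Lemmas 11 and 12, the simulation recovers every complete epoch outside the excluded events. The list therefore covers every decision of the actual run.

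Apply Theorem 3 with parameters $O(L)$ and $B=O(dL^3)$. Since $M\ge C\sqrt dL^3$, equation (2) gives
$$\mathrm{bonus}_k(x)\ge\tfrac{\beta}{20}|x|_{\Sigma_k^{-1}}\ge\beta_0|x|_{\Sigma_k^{-1}}\qquad\text{for all }k\text{ and }x .$$
By Theorem 1 and the choice of $x_k$, each round of epoch $k$ has regret at most $2\,\mathrm{bonus}_k(x_k)$.

An epoch of prescribed length one costs at most $2$. Any other epoch has actual length $n_k\le2\gamma\beta^2/\mathrm{bonus}_k(x_k)^2$, and so costs at most $2\beta\sqrt{2\gamma n_k}$. Cauchy–Schwarz yields
$$R(T)\le2\beta\sqrt{2\gamma(N+1)T}+2(N+1).\qquad∎$$

**Proof of Theorem 6(a).** For a fixed schedule and nonzero action, the RMS bonus divided by $\beta|x|_{\Sigma_k^{-1}}$ lies in $[1/2,2]$ except with probability $2e^{-cM}$. There are $e^{O(dL^2)}$ choices involving at most $N+1$ epochs, so the bound holds for all of them together. Each complete epoch then has $\alpha_k\ge\gamma/4\ge1$, and the determinant bound allows at most $N$ of them. The preceding regret calculation applies. ∎

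## C Proofs of the lower bounds

### C.1 The instances

Label the coordinates $e_0,e_*,e_1,\dots,e_{d-2}$, and take $\theta^*=(e_0+e_*)/2$. For each coordinate $i$, let $g_i\sim\mathcal N(0,Q^2I_M)$ collect the members' initial weights, multiplied by $\beta$. Let $\mu$ be the median of $\|g_i\|$.

Set $\zeta=C\sqrt\ell$, and then $\varepsilon=c_1/\sqrt{d\ell}$ with $c_1$ sufficiently small. The constants in the theorems are chosen after these. The hypotheses on $M$ force $d/\ell^3$ to be large. We have $2Q/3\le\mu\le\zeta Q$, and Gaussian concentration gives $\mathbb P(\|g_i\|\le6\mu)\ge0.99$. Put $h_l=6\mu2^{-l}$, and let $\Lambda=O(\ell)$ be the first $l$ with $h_l\le1/50$.

Let $\omega=10^{-3}$ for the maximum and $\omega=1/d$ for the RMS. With $\varrho=c\,\omega\lambda/(\beta\zeta\sqrt{N_0})$, the action set contains
$$x_0=e_0,\qquad x_*=(1-\varrho)e_0+2\varrho e_* .$$
Each *decoy* $i\ge1$ contributes a menu of actions $\pm\tau(e_i+ue_*)$, with $|u|\le\varepsilon$ and $\tau\le4/\mu$. The action $x_*$ is optimal, with gap at least $\varrho/2$. A decoy is *fresh* until one of its actions is played.

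- **For the maximum,** $u$ ranges over $0$ and $\pm\varepsilon2^{-m}$ for $0\le m\le\lceil\log_2(10^4\mu)\rceil$, and $\tau=(2/\mu)/(1+u^2/\varepsilon)$. Put $v_i=2\|g_i\|/\mu$. For the analysis, divide $[\mu,6\mu]$ into $2\Lambda$ intervals of equal probability under the law of $\|g_i\|$. *Block* $l$ consists of the decoys whose norm lies in the $(2l-1)$-th interval from the top.

- **For the RMS,** use $k=\Lambda\lfloor(d-2)/\Lambda\rfloor$ decoys, divided into $\Lambda$ equal consecutive *blocks*. Decoy $i$ in block $l$ has $u=\pm\varepsilon2^{1-l}$ and $\tau=(4-2i/k)/\mu$. Put $v_i=\tau\|g_i\|$.

### C.2 Useful lemmas

Below, "with high probability" means except on an event of probability at most $10^{-3}$. We assume $\|g_*\|\le6\mu$ and $\|g_0\|\ge1/5$, which together fail with probability at most $0.02$. With high probability, the following also hold.

- All $|g_{ij}|\le\zeta Q$. For the RMS, $\|g_i\|/\mu$ is within $1/(40\Lambda)$ of $1$ for all $i$, because $M\ge C\ell^3$.
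- If decoy $i$ is first played for $n_i$ rounds, its average target vector satisfies $\|\bar y_i\|\le\zeta/\sqrt{n_i}$. We absorb the outer sign of the action into $\bar y_i$.
- For every $n\le T$, the sum of the target vectors over the first $n$ plays of $x_*$ has norm at most $\zeta\sqrt n$. The same holds over the first $n$ plays of $x_0$ or $x_*$, with each target weighted by the action's $e_0$-coordinate.

Let $z\in\mathbb R^M$ be $\beta$ times the current weights on $e_*$, and let $\vartheta=|\langle e_*,\hat\theta\rangle|$. Suppose each played decoy has been used for one epoch, with parameters $\tau_i,u_i$. Define
$$\kappa_i=\frac{n_i\tau_i^2}{\lambda+n_i\tau_i^2},\qquad Z=g_*+\sum_{i\text{ played}}\kappa_iu_i\Big(\frac{\beta\bar y_i}{\tau_i}-g_i\Big).\tag{3}$$
Given the past and $g_i$, the term involving $\bar y_i$ is an isotropic centered Gaussian whose coordinates have standard deviation at most $|u_i|Q/2$.

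**Lemma 13** (Bookkeeping). *Assume $\gamma\ge C\ell^2$ or $\beta\le c/\sqrt\ell$. As long as $\|Z\|\le12\mu$, the following hold at every decision.*

*(a) $Dz=Z+E$ for some $D\in[1,2]$ and $\|E\|\le\omega$. Also $\|z\|\le13\mu$ and $\vartheta\le10^{-3}$.*

*(b) The index of $x_0$ is at least $1/5$. The best index in the menu of a fresh decoy lies in $[v_i,v_i+53\varepsilon]$.*

*(c) Any selected decoy is fresh, and has $\kappa_i\ge1/3$ and $\|g_i\|\ge Q/36$.*

*(d) While some decoy in a block is fresh, $x_*$ is played at most $N_0$ times in total.*

*Proof.* We use induction over decisions. The inductive hypothesis includes that $x_*$ has been played $n_*\le N_0$ times. Part (d) maintains this until the blocks are exhausted, and Section C.3 shows that $x_*$ is not selected afterward.

(a) Let $n$ count the plays of $x_0$ and $x_*$, and let $z_0$ be $\beta$ times the weights on $e_0$. The normal equation for $e_0$ gives
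$$\|z_0\|\le3\beta\zeta/\sqrt{\lambda+n}+3\varrho\|z\| .\tag{4}$$
Eliminating the decoy coordinates from the normal equation for $e_*$ gives $Dz=Z+E$, where
$$D=1+\sum_i\kappa_iu_i^2\le2,\qquad E=\frac{2\varrho}{\lambda}\sum_{t:\,x_t=x_*}\big(\beta y_t-(1-\varrho)z_0-2\varrho z\big).$$
By (4) and the choice of $\varrho$,
$$\|E\|\le\frac{2\varrho}{\lambda}\big(4\beta\zeta\sqrt{n_*}+5\varrho n_*\|z\|\big)\le\omega\Big(\frac12+\frac{\|z\|}{30\mu}\Big).$$
It follows that $\|z\|\le13\mu$ and $\|E\|\le\omega$.

Noiseless rewards give $\hat\theta=\theta^*-\lambda\Sigma^{-1}\theta^*$. Thus $|\hat\theta|\le1/\sqrt2$ and $|\langle x_*,\hat\theta-\theta^*\rangle|\le\sqrt{\lambda/n_*}$. The same elimination, applied to the rewards, gives $\vartheta\le\varepsilon^2d+2\varrho\sqrt{n_*/\lambda}\le10^{-3}$.

(b) If $n=0$, the index of $x_0$ is $\|g_0\|\ge1/5$. Otherwise, the normal equation for $e_0$, with $\lambda\le1$ and $\vartheta\le1/2$, gives $\langle e_0,\hat\theta\rangle\ge\frac12(1-\varrho)^2/(1+(1-\varrho)^2)\ge1/5$. An action of a fresh decoy, with its better outer sign, has index
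$$\tau\big(|u|\vartheta+\|g_i+uz\|\big).\tag{5}$$
The stated range follows from (a), the triangle inequality, and the symmetry of the menu in $u$.

(c) A selected fresh decoy has bonus at most $7\zeta$, so $n_i\ge\max\{1,\gamma\beta^2/(49\zeta^2)\}$. Either hypothesis of the lemma therefore gives $\beta\zeta/\sqrt{n_i}\le1/100$. Moreover,
$$(1-\kappa_i)\tau_i\|g_i\|\le\beta\zeta/(2\sqrt{n_i})\le1/200 .$$
Its index was at least $1/5$, so $\tau_i\|g_i\|\ge1/6$. This proves both numerical claims.

At any later decision, $\beta$ times the ensemble's prediction for $\tau'(e_i+u'e_*)$ is
$$\frac{\tau'}{\tau_i}\Big(\kappa_i\beta\bar y_i+(1-\kappa_i)\tau_ig_i+\tau_i(u'-\kappa_iu_i)z\Big).$$
Since $\tau'/\tau_i\le2$, its norm is at most $0.03+O(\varepsilon)$. The corresponding formula for the reward estimate gives $O(\varepsilon)$. The index is thus below that of $x_0$.

(d) A fresh decoy in a block has index at least $1.9$. To be selected, $x_*$ must therefore have bonus at least $1$. By (4), its bonus is at most $3\beta\zeta/\sqrt n+1/2$, so $n\le36\beta^2\zeta^2$. The new epoch lasts at most $1+\gamma\beta^2$ rounds. ∎

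*Phase* $l\le\Lambda$ ends when blocks $1,\dots,l$ have no fresh decoys, and phase $\Lambda+1$ is the rest of the run. We will prove that
$$\|Z\|\le2h_{l-1}\text{ throughout phase }l,\qquad\|Z\|\le h_l\text{ at the end of phase }l\le\Lambda.\tag{6}$$
All martingales below are stopped at the first violation of (6) or of the target bounds above. For each of the finitely many schedules, ties that affect the update (3) have probability zero, so we ignore them.

**Lemma 14** (Collapse of the maximum). *Under the hypotheses of Theorem 4, (6) holds with high probability.*

*Proof.* **The blocks.** The assumption on $M$ makes $\Lambda M\zeta\varepsilon$ as small a constant as we wish. The density of $\|g_i\|$ is at most $M/Q$, so consecutive blocks are separated in $v_i$ by at least $0.49/(\Lambda M\zeta)>53\varepsilon$. By Lemma 13(b), block $l$ is played entirely within phase $l$.

Say that member $j$ *leads* decoy $i$ if $|g_{ij}|\ge|g_{ij'}|+14\varepsilon\mu$ for all $j'\ne j$. The probability that no member leads is at most $14M\varepsilon\mu/Q\le0.04/\Lambda$. By symmetry, a decoy lies in block $l$ and is led by $j$ with probability at least $1/(5\Lambda M)$. By Chernoff's bound, every pair $(l,j)$ has at least $d/(10\Lambda M)$ such decoys.

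**One step.** Fix a phase and write $h=h_{l-1}>1/100$. Comparing (5) for the selected $u$ with (5) for $u=0$ gives
$$|u|\,\|g_i\|\le\varepsilon(\vartheta+\|z\|)\le3\varepsilon h .\tag{7}$$
After maximizing over the sign of $u$, expression (5) equals $\tau\big(|u|\vartheta+\max_j(|g_{ij}|+|u||z_j|)\big)$. Hence the selected decoy, $|u|$, the epoch length and the maximizing member $J$ depend on fresh vectors only through their absolute values. The sign of $u$ is that of $g_{iJ}z_J$.

Condition on all $|g_{ij}|$, and reveal the signs of $g_i$ when decoy $i$ is played. For $j\ne J$, the term $ug_{ij}$ then has a uniformly random sign. By (3), the increment of $Z_j$ is the sum of two terms:

- a *pull* $-\kappa_i|ug_{ij}|\operatorname{sign}(z_j)$, present only when $j=J$;
- a martingale difference, which is $O(\varepsilon h)$-subgaussian by (7) and $\|g_i\|\ge Q/36$.

There are at most $d$ steps. By the maximal Azuma inequality and a union bound over members and phases, the martingale terms sum to at most $C\varepsilon h\sqrt{d\ell}\le h/10$ in absolute value over every interval of the phase.

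**The size of the pull.** If $|Z_j|>h/4$, Lemma 13(a) shows that $z_j$ has the same sign and $|z_j|\ge h/14$. Suppose also that $j$ leads a decoy of the current block. Write $G=|g_{ij}|\in[\mu,6\mu]$ and $b=\vartheta+|z_j|$. Then $J=j$, and $|u|$ maximizes $F(u)=(G+ub)/(1+u^2/\varepsilon)$ over the nonnegative grid. For $u<u'$,
$$F(u')>F(u)\iff b(1-uu'/\varepsilon)>G(u+u')/\varepsilon .$$
The smallest positive grid point therefore beats zero. If $0<|u|<\varepsilon$, comparison with $2|u|$ gives $|u|G\ge\varepsilon b/6$. If $|u|=\varepsilon$, then $|u|G\ge\varepsilon h/6$. In both cases the pull has size at least $\varepsilon h/300$.

**The whole phase.** Suppose that $|Z_j|\le h/4$ at some time of the phase, and consider the most recent such time. Every step is smaller than $h/2$, so from the next time onward $Z_j$ keeps its sign and all pulls point toward zero. Thus $|Z_j|\le h/4+3\varepsilon h+h/10\le h/2$.

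If there is no such time, then $|Z_j|$ is at most $1.1h$ minus the total pull so far. By the end of a phase $l\le\Lambda$, that total would be at least $\frac{\varepsilon h}{300}\cdot\frac{d}{10\Lambda M}\ge2h$, which is impossible. This proves (6) by induction on $l$. ∎

**Lemma 15** (Collapse of the RMS). *Under the hypotheses of Theorem 6(b), (6) holds with high probability.*

*Proof.* Use the inner product $(a,b)=M^{-1}\sum_ja_jb_j$, and put $\hat g_i=g_i/\|g_i\|$. Condition on the norms. The directions $\hat g_i$ remain independent and uniform.

Call decoy $i$ *eligible* once $v_i$ is within $53\varepsilon$ of the largest $v_{i'}$ among fresh decoys. By Lemma 13(b), its direction has no influence on the run before then. Since $|v_i-(4-2i/k)|\le1/(10\Lambda)$, the decoys in the second half of block $l$ become eligible, and are played, within phase $l$.

For a fixed $r\ge\mu/2$, at most $C\varepsilon d$ of the numbers $r(4-2i/k)/\mu$ lie in a given interval of length $O(\varepsilon)$. Averaging over $r$ and applying Chernoff's bound, with high probability every such interval contains at most $C\varepsilon d$ of the $v_i$. So at most $C\varepsilon d$ decoys are played between the eligibility and the play of any one decoy.

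Fix a phase $l\le\Lambda$ and put $h=h_{l-1}$. Every decoy played in it has $|u|\,\|g_i\|\le\varepsilon h$, and those of block $l$ have $|u|\,\|g_i\|\ge\varepsilon h/7$. With high probability, $|(\hat g_i,\hat g_{i'})|\le C\sqrt{\ell/M}$ for all $i\ne i'$. The same bound holds for $\sqrt{n_{i'}}\,|(\hat g_i,\bar y_{i'})|$. Between the eligibility and the play of a second-half decoy $i$, the quantity $(\hat g_i,Z)$ therefore changes by at most
$$C\varepsilon d\cdot\varepsilon h\sqrt{\ell/M}\le h/(16\sqrt M).\tag{8}$$

By (5), the sign of $u$ is that of $(g_i,Z+E)$. By (3), the increment of $\|Z\|^2$ is thus at most
$$-2\kappa_i|u|\,\|g_i\|\,|(\hat g_i,Z)|+4\varepsilon h\omega+C\varepsilon^2h^2\ell,$$
plus an $O(\varepsilon h^2)$-subgaussian martingale difference. With high probability, everything except the first term sums to at most $h^2/10$ over any interval of the phase. This gives $\|Z\|\le2h$ throughout. If $\|Z\|\le h/4$ at some time, it also gives $\|Z\|\le h/2$ at the end.

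Otherwise $\|Z\|>h/4$ throughout the phase. Reveal the directions one at a time as the decoys become eligible. Each satisfies $|(\hat g_i,Z)|\ge\|Z\|/(2\sqrt M)$ at that moment with conditional probability at least $1/2$. With high probability, at least $d/(10\Lambda)$ second-half decoys do so. By (8), each lowers $\|Z\|^2$ by at least $c\varepsilon h^2/\sqrt M$ when played. As $M\le cd/\ell^3$, the total decrease exceeds $2h^2$, a contradiction. No decoy is played in phase $\Lambda+1$, so $Z$ then stays fixed. ∎

### C.3 Regret bounds

**Proof of Theorems 4 and 6(b).** The events above hold together with probability at least $0.9$. Statement (6) keeps $\|Z\|\le12\mu$, so Lemma 13 applies throughout. Before phase $\Lambda+1$, the action $x_*$ is played at most $N_0$ times. In phase $\Lambda+1$, we have $\vartheta+\|z\|\le10^{-3}+2h_\Lambda+\omega<1/10$. The triangle inequality and Lemma 13(b) give
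$$\mathrm{index}(x_*)\le(1-\varrho)\,\mathrm{index}(x_0)+2\varrho(\vartheta+\|z\|)<\mathrm{index}(x_0).\tag{9}$$
So $x_*$ is never selected again, which also completes the induction in Lemma 13. Every other play costs at least $\varrho/2$. Hence $R(T)\ge\frac\varrho2(T-N_0)$. ∎

**Proof of Proposition 5.** Use the menus for the maximum, rescaled to $\tau=1/(1+u^2/\varepsilon)$. They still lie in the unit ball. In round $i\le d-2$, offer only the menu of decoy $i$. In all later rounds, offer $\{x_0,x_*\}$ with $\varrho=1/3$.

Each decoy is played once, with $\kappa_i\ge1/3$ because $\lambda\le1$. Since $M\ge\log d$, with high probability $\|g_i\|\ge Q/36$ for every $i$. Until $x_*$ is played, $E=0$ and $\vartheta\le\varepsilon^2d\le10^{-3}$.

Divide the decoys into $\Lambda$ consecutive groups of nearly equal size. Let block $l$ consist of the decoys in group $l$ with norm in $[\mu,6\mu]$. The blocks are played in order, and by Chernoff's bound each contains at least $d/(10\Lambda M)$ decoys led by each member. These are all the facts used after the first step of the proof of Lemma 14, so (6) holds.

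The bound $\mathrm{index}(x_0)\ge1/5$ and inequality (9) now show that $x_*$ is never played. Its gap is $1/6$, which gives $R(T)\ge(T-d)/6$. ∎
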